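\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\>{\rangle}
\def\<{\langle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\map}[1]{\mathcal{#1}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\win}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\title{Heralded noiseless communication in a superposition of many causal orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two completely dephasing channels in a superposition of orders are known to deliver a qubit without error, with a heralded probability of 25\%. Here we extend this effect to $N$ channels in any finite dimension $d$. One fixed measurement on the order heralds exactly noiseless transmission, even if the channels are different and unknown. If each channel contains a fixed nonzero fraction of white noise, the success probability is $1/\Tr[\sigma^{-1}]+O(1/N)$, where $\sigma$ is the stationary state of the average channel. For such channels in the uniform superposition of all orders, no encoding or decoding does better, at any $N$. When they are unital the limit is $1/d^2$, or 25\% for qubits. Without the white noise this limit can be exceeded. A receiver who knows the channels succeeds with probability $1-O(N^{-1/2})$, still with no error, for $N/2$ copies of each of the two dephasing channels, and for $N$ copies of almost every channel with between $2$ and $d^2-2$ Kraus operators in dimension $d\ge3$.
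\end{abstract}

\maketitle

{\em Introduction.} A theory of communication has to specify both the available devices and the ways in which they can be connected. Quantum theory enlarges the second list as well as the first. In the quantum SWITCH \cite{switch,Colnaghi}, a quantum system controls the order in which a particle visits several channels. A receiver who holds this system can recover classical data even from completely depolarizing channels \cite{Ebler}. Ref.~\cite{review} reviews the subject.

Salek, Ebler, and Chiribella \cite{SEC} found the first advantage of this kind for quantum data. They combined two completely dephasing qubit channels, and showed that one outcome of a measurement on the order, occurring with probability 25\%, certifies that the qubit can be recovered exactly. For partially dephasing channels they also showed that the quantum capacity of the SWITCH can exceed that of either channel.

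Later work found other noise models with similar behaviour. Two copies of one entanglement-breaking qubit channel give perfect transmission with certainty, but up to a change of basis no other zero-capacity qubit channel does so \cite{perfect}. Chiribella, Wilson, and Chau \cite{CWC} placed $N$ completely depolarizing channels in cyclic orders. They obtained a heralding probability above $1/d^2$, with a residual error of order $1/N$. Nested switches were studied in Ref.~\cite{Das}, and with them Kechrimparis, Moran, and Kwon \cite{KMK} achieved exact heralded transmission through qubit Pauli channels. For Pauli channels of full Kraus rank, their asymptotic success probability is $(2-\sqrt3)/4\approx6.7\%$. They proved that their construction does not extend to all multi-qubit Pauli channels, and asked what can be done for $d>2$. Work aimed at generic noise has compared the capacities of two superposed orders with those of a definite order \cite{Wu,Prem}. These results leave open how common exact transmission is, and how likely it can be made.

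In this Letter we answer both questions for channels of full Kraus rank, which form a set of full measure in every dimension. We give one measurement on the order that heralds the identity channel for any noise. For full-rank channels in a uniform superposition of orders it is optimal, and we determine its success probability for large $N$, provided that each channel contains a fixed fraction of white noise. For full-rank qubit Pauli channels this raises 6.7\% to the optimal value of 25\%. For completely depolarizing channels it attains the limiting probability $1/d^2$ of Ref.~\cite{CWC} with no residual error.

We then return to the dephasing channels of Ref.~\cite{SEC}, which do not have full rank. With many copies of each, the probability of exact transmission rises from 25\% towards 100\%. The same holds for copies of almost every channel of Kraus rank between $2$ and $d^2-2$, when $d\ge3$.

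Our algebraic tool is the theory of central polynomials, due to Formanek and Razmyslov \cite{F72,Razmyslov,F87}. Navascu\'es and coauthors have used such polynomials to cut and glue matrix product states \cite{NV} and to reset uncontrolled systems \cite{reset,TDN}. To reach the optimal probability we apply them to long stretches of the particle's history and average over the endpoints of the stretches. This step is akin to the average over cyclic orders in Ref.~\cite{CWC}.

{\em Preliminaries.} Let $\map E_1,\dots,\map E_N$ be channels on $\mathbb C^d$, with $d\ge2$, and let $\{K^{(a)}_i\}$ be linearly independent Kraus operators of $\map E_a$. A channel has {\em full rank} if its Kraus operators span the space $\mathsf M_d$ of $d\times d$ matrices. It is {\em primitive} if one of its powers has full rank \cite{Sanz}.

For a list of matrices $x=(x_1,\dots,x_N)$ and a permutation $\pi$, write $x_\pi:=x_{\pi(N)}\cdots x_{\pi(1)}$. Let $K_{\mathbf i,\pi}$ be this product for the list $(K^{(1)}_{i_1},\dots,K^{(N)}_{i_N})$. When the {\em order register} is prepared in the state $\sum_\pi\alpha_\pi|\pi\>$, the SWITCH produces the channel $\map S$ with Kraus operators
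\begin{equation}\label{kraus}
W_{\mathbf i}=\sum_\pi\alpha_\pi\,K_{\mathbf i,\pi}\otimes|\pi\>\,.
\end{equation}
We take the uniform superposition $\alpha_\pi=1/\sqrt{N!}$ unless stated otherwise. As in Ref.~\cite{SEC}, only the receiver has access to the order register, and no operations take place between the channels.

A {\em heralded noiseless protocol} for a message of dimension at least two consists of an encoding channel $\map C$ and a completely positive, trace non-increasing decoding map $\map R$ such that
\begin{equation}\label{protocol}
\map R\,\map S\,\map C=P\,\map I\,,
\end{equation}
where $\map I$ is the identity channel on the message. The number $P$ is the success probability.

Our asymptotic results concern three settings. We write $\map D(\rho)=\Tr[\rho]\,I/d$ for the completely depolarizing channel.
\begin{itemize}
\item[(A)] Each channel has the form $\map E_a=\eta\map D+(1-\eta)\map E'_a$, for a fixed $\eta\in(0,1)$. The channels $\map E'_a$ are arbitrary and may depend on $a$ and $N$.
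\item[(B)] The channels are copies of a fixed primitive channel.
\item[(C)] $N$ is even. Half of the channels are bit flips, $\map E(\rho)=(1-p)\rho+pX\rho X$, and half are phase flips, $\map F(\rho)=(1-q)\rho+qZ\rho Z$, with fixed $p,q\in(0,1)$.
\end{itemize}
A channel has full rank exactly when it has the form in (A) for some $\eta>0$. In each setting the average channel $\frac1N\sum_a\map E_a$ has a unique stationary state $\sigma$, whose eigenvalues are bounded away from zero. The constants in $O(\cdot)$ depend only on $d$ and $\eta$ in (A), on the channel in (B), and on $p$ and $q$ in (C).

{\em Heralded noiseless communication through unknown channels.} Consider the subspace of the order register
\begin{equation}\label{subspace}
\mathsf T:=\operatorname{span}\Big\{\sum_\pi\alpha_\pi\Tr[Bx_\pi]\,|\pi\>\Big\}\,,
\end{equation}
where $x$ runs over all lists of $N$ matrices and $B$ over all traceless matrices. Let $\Pi$ be the projector on its orthogonal complement. For the uniform superposition, $\Pi$ depends only on $N$ and $d$.

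Fix any matrix $B$ with $\Tr B=1$. Every entry of $x_\pi-\Tr[Bx_\pi]\,I$ has the form $\Tr[B'x_\pi]$ with $B'$ traceless. Hence $\Pi$ removes this part of the Kraus operators (\ref{kraus}), leaving
\begin{equation}\label{herald}
\begin{aligned}
(I\otimes\Pi)\,W_{\mathbf i}&=I\otimes\Pi|v_{\mathbf i}\>\,,\\
|v_{\mathbf i}\>&:=\sum_\pi\alpha_\pi\Tr[BK_{\mathbf i,\pi}]\,|\pi\>\,.
\end{aligned}
\end{equation}
If the receiver measures $\{\Pi,I-\Pi\}$ and finds the first outcome, then the particle has undergone the identity channel. This holds for arbitrary channels, and no correction is needed. The outcome has probability
\begin{equation}\label{PN}
P_N=\sum_{\mathbf i}\<v_{\mathbf i}|\Pi|v_{\mathbf i}\>\,,
\end{equation}
which depends neither on the input nor on $B$.

It is not obvious that $P_N$ is ever positive. The reason it is comes from {\em central polynomials}. These are noncommutative polynomials, without constant term, whose values on $\mathsf M_d$ are all multiples of the identity and are not all zero. For qubits an example is $[x,y]^2$. Our main result gives the value of $P_N$ and shows that it is optimal.

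\begin{theorem}\label{thm:main}
{\rm (i)} In each of the settings (A), (B), and (C),
\begin{equation}\label{limit}
P_N=\frac1{\Tr[\sigma^{-1}]}+O\Big(\frac1N\Big)\,.
\end{equation}
{\rm (ii)} Suppose that all the channels have full rank. For every $N$, no heralded noiseless protocol using the uniform superposition has success probability above $P_N$. Moreover, $P_N>0$ whenever $N\ge d^2$.

\noindent{\rm (iii)} In setting (A), a heralded noiseless protocol using any state of the order register has $P\le1/d^2+(1-\eta)^N$. If the channels are also identical, then $P\le1/\Tr[\sigma^{-1}]+O((1-\eta)^N)$.
\end{theorem}

The proof is in Appendices A and B. The value in Eq.~(\ref{limit}) can be understood as follows. A long sequence of the channels prepares $\sigma$ on average, whatever its input. Dropping $\Pi$ from Eq.~(\ref{PN}) therefore gives an upper bound close to $\Tr[B\sigma B^\dag]$. The best choice of $B$ is $\sigma^{-1}/\Tr[\sigma^{-1}]$, which gives $1/\Tr[\sigma^{-1}]$. The substance of the proof is that, for this choice, the projector discards a weight of only $O(1/N)$.

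For unital channels the limit is $1/d^2$. For qubits it is $(1-|\mathbf r|^2)/4$, where $\mathbf r$ is the Bloch vector of $\sigma$. The theorem includes constant channels with a full-rank output state, which individually carry no information at all. Part (ii) shows that, for full-rank noise, nothing is gained by knowing the channels, by decoding the particle and the order jointly, or by encoding only a qubit in the $d$ levels.

{\em Noiseless communication with probability approaching one.} The upper bounds in Theorem \ref{thm:main} arise because the span of the Kraus operators of a full-rank channel looks the same in every basis. A smaller span can provide a reference frame. We call a channel {\em rigid} if the span $\mathsf K$ of its Kraus operators satisfies $g\mathsf Kg^{-1}=\mathsf K$ only when the invertible matrix $g$ is a multiple of the identity.

\begin{theorem}\label{thm:one}
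In setting (C), and in setting (B) when the channel is rigid, there is a heralded noiseless protocol for a $d$-dimensional message with success probability
\begin{equation}
P=1-O(N^{-1/2})\,.
\end{equation}
The protocol needs no encoding, and its decoder depends on the channels. For $d\ge3$ and $2\le r\le d^2-2$, almost every channel with $r$ Kraus operators is primitive and rigid.
\end{theorem}

Here ``almost every'' refers to the Haar measure on the isometries $\sum_{i=1}^rK_i\otimes|i\>$. The proof is in Appendix C. For the dephasing channels it builds on the mechanism of Ref.~\cite{SEC}: the commutator of a Kraus operator of $\map E$ with one of $\map F$ is always a multiple of $Y$. Double commutators give multiples of $X$ and $Z$ in the same way. Placing these expressions between central polynomials yields one herald for each Pauli error, and each herald accounts for almost a quarter of the total probability.

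The two theorems together show that exact transmission is sensitive to the rank of the noise. For the dephasing channels the optimal probability tends to 100\%. If any fixed amount of white noise is mixed into each of them, it tends to exactly 25\%.

{\em Maximal violation of the bottleneck inequality.} When a protocol fails, the receiver can replace the output by an erasure flag. The result is an erasure channel with erasure probability $1-P$, whose quantum capacity is $(2P-1)\log d$ for $P\ge1/2$ \cite{erasure}. Under the hypotheses of Theorem \ref{thm:one}, the unassisted quantum capacity therefore satisfies
\begin{equation}
Q(\map S)\ge\log d-O(N^{-1/2})\,.
\end{equation}
In a definite order, the capacity of a sequence of channels is at most that of its worst member. For the dephasing channels this is $1-\max\{H_2(p),H_2(q)\}$, where $H_2$ is the binary entropy. Ref.~\cite{SEC} exhibited a violation with two channels for $p=q\ge0.62$. With sufficiently many channels there is a violation for all $p,q\in(0,1)$. At $p=q=1/2$ every definite order has zero capacity, while the capacity of the SWITCH tends to one qubit.

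{\em Conclusions.} We have shown that exact heralded communication in a superposition of orders occurs for all full-rank noise, in every dimension, once $d^2$ channels are combined. One measurement is optimal for all such noise in the uniform superposition. For many channels with a fixed fraction of white noise, its success probability is set by the stationary state alone. For complementary dephasing channels, and for primitive rigid channels, the success probability can be brought arbitrarily close to one.

These results assume a noiseless order register of dimension $N!$. They concern the model of Ref.~\cite{SEC}, and do not bear on the debate about which resource is responsible for its advantages \cite{Abbott,Guerin}. We have not addressed the efficiency of the decoders. For primitive channels that are neither rigid nor of full rank, we have only the lower bound (\ref{limit}), and the optimal probability remains to be determined.

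\appendix

\section{Appendix A: Optimality for full-rank channels}

Here we prove parts (ii) and (iii) of Theorem \ref{thm:main}. Throughout the appendices we use two published facts.
\begin{itemize}
\item[(F1)] $\mathsf M_d$ has a multilinear central polynomial in $s=d^2$ variables. It is the linearization of the polynomial of Ref.~\cite{F72}.
\item[(F2)] $\mathsf M_d$ has a multilinear central polynomial that is alternating in $d^2$ of its variables \cite{Razmyslov,F87}.
\end{itemize}
We fix a polynomial as in (F1) and write
\begin{equation}\label{central}
\sum_{g\in S_s}c_g\,u_{g(s)}\cdots u_{g(1)}=c(u_1,\dots,u_s)\,I\,,
\end{equation}
so that $c$ is a nonzero scalar multilinear form.

\begin{proposition}\label{prop:converse}
Let all the channels have full rank. Let the amplitudes $\alpha_\pi$ be arbitrary, and define $\Pi$ from them as in Eq.~(\ref{subspace}). Then the success probability of every heralded noiseless protocol is at most the probability (\ref{PN}) of the outcome $\Pi$.
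\end{proposition}

{\bf Proof.} We may assume $P>0$. Then some Kraus operator $C$ of the encoding has rank at least two. Let $R=\sum_\pi R_\pi\otimes\<\pi|$ be any Kraus operator of the decoding. By Eq.~(\ref{protocol}), every $RW_{\mathbf i}C$ is a multiple of the identity on the message. The Kraus operators of each channel span $\mathsf M_d$, so multilinearity gives
\begin{equation}\label{allx}
\sum_\pi\alpha_\pi R_\pi\,x_\pi\,C\in\mathbb C I\qquad\text{for all }x\in\mathsf M_d^N\,.
\end{equation}
Conjugating every $x_a$ by a unitary $U$ replaces $x_\pi$ with $Ux_\pi U^\dag$. Thus Eq.~(\ref{allx}) remains true if we apply to $x_\pi$ any linear combination of the maps $U\cdot U^\dag$.

The scalar and the traceless matrices carry inequivalent irreducible representations of the unitary group. By Schur orthogonality, these linear combinations therefore include $y\mapsto\Tr[By]\,B'$ for all traceless $B$ and $B'$. Hence
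\begin{equation}
\widetilde R\,B'C\in\mathbb CI\,,\qquad\widetilde R:=\sum_\pi\alpha_\pi\Tr[Bx_\pi]\,R_\pi\,.
\end{equation}
Given a vector $|u\>$, choose $|v\>$ orthogonal to it with $\<v|C\ne0$. This is possible because $C$ has rank at least two. For $B'=|u\>\<v|$, the operator $\widetilde RB'C$ is a multiple of the identity of rank at most one, so it vanishes. It follows that $\widetilde R|u\>=0$ for every $|u\>$.

We conclude that every $R$ annihilates $\mathbb C^d\otimes\mathsf T$. Since $\sum_RR^\dag R\le I$, this gives $\sum_RR^\dag R\le I\otimes\Pi$. \qed

\medskip

This proves the optimality in part (ii). For $N\ge s$, substitute $x_1,\dots,x_{s-1}$ and $x_N\cdots x_s$ into Eq.~(\ref{central}), obtaining a central polynomial $\sum_\pi c'_\pi x_\pi$. For the uniform superposition, the vector $\sum_\pi\overline{c'_\pi}|\pi\>$ is orthogonal to $\mathsf T$. By full rank the polynomial is nonzero on some list of Kraus operators, so this vector has nonzero overlap with some $|v_{\mathbf i}\>$. Hence $P_N>0$.

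For part (iii) it suffices to consider pure order states. Indeed, if a sum of completely positive maps is a multiple of $\map I$, then so is each term. Proposition \ref{prop:converse} gives
\begin{equation}\label{upper}
P\le\sum_\pi|\alpha_\pi|^2\sum_{\mathbf i}\big|\Tr[BK_{\mathbf i,\pi}]\big|^2
\end{equation}
whenever $\Tr B=1$. The inner sum is a linear function of the channel $\map E_{\pi(N)}\cdots\map E_{\pi(1)}$. On a constant channel with output $\tau$ it takes the value $\Tr[B\tau B^\dag]$.

In setting (A) the composite channel is a mixture of a constant channel and another channel, the latter with weight $(1-\eta)^N$. For $B=I/d$ the inner sum is $1/d^2$ on the first and at most $1$ on the second, which proves the first bound. For identical channels the composite is within $O((1-\eta)^N)$ of the constant channel with output $\sigma$. The choice $B=\sigma^{-1}/\Tr[\sigma^{-1}]$ then proves the second bound.

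\section{Appendix B: The success probability}

{\em Histories.} Let the environment record the Kraus indices $\mathbf i$. A basis vector $|\pi\>|\mathbf i\>$ is equivalent to a {\em history}, namely a sequence of $N$ letters, in which the letter at position $j$ consists of the label $\pi(j)$ and the Kraus index $i_{\pi(j)}$. Let $M_j$ be the Kraus operator at position $j$. For an interval $J$ of positions, let $M_J$ be the ordered product of its Kraus operators and $\Lambda_J$ the composition of its channels.

We identify a function $\psi$ of histories with the vector $\sum_h\psi(h)|h\>/\sqrt{N!}$. Then
\[
\<\psi',\psi\>=\mathbb E\sum_{\mathbf i}\overline{\psi'}\,\psi\,,
\]
where $\mathbb E$ is the average over a uniformly random order. The Stinespring isometry of $\map S$ is the matrix-valued function $V=M_N\cdots M_1$. We write $V_B:=\Tr[BV]$, so that $P_N=\|\Pi V_B\|^2$ whenever $\Tr B=1$.

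Two kinds of operators act on the order register alone. The first rearranges the letters according to a fixed permutation of the positions. It is unitary, and it does not change which Kraus index belongs to which label. The second multiplies by a function of the labels.

Let $\Sigma(\rho):=\Tr[\rho]\,\sigma$, and let $\mathbb E_0$ be the average over labels drawn independently and uniformly from $\{1,\dots,N\}$.

\begin{lemma}\label{lem:mix}
In each of the settings (A), (B), and (C) there is a constant $\gamma\in(0,1)$ with the following property. Fix $n$ and $L$. Let $J_1,\dots,J_n$ be disjoint intervals of length at least $\ell$, and let $\chi$ be a function of the labels at $L$ other positions, with $|\chi|\le1$. Then
\begin{equation}
\mathbb E\Big[\chi\bigotimes_{k=1}^n\Lambda_{J_k}\Big]=\mathbb E_0[\chi]\;\Sigma^{\otimes n}+O\Big(\gamma^\ell+\frac1N\Big)\,.
\end{equation}
\end{lemma}

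{\bf Proof.} In (A), every composition of $j$ channels contracts traceless operators by a factor $O(\gamma^j)$, with $\gamma=1-\eta$. The same holds in (B), for some $\gamma<1$, because a power of the channel has the form in (A). So we may replace each $\Lambda_J$ by the constant channel with output $\Lambda_J(I/d)$, at a cost $O(\gamma^\ell)$.

Let $\rho_J^{(j)}$ be the output of the last $\min\{j,|J|\}$ channels of $J$ on the input $I/d$, and set $F_j=\chi\bigotimes_k\rho^{(j)}_{J_k}$. The difference $F_{j+1}-F_j$ has norm $O(\gamma^j)$ and depends on at most $m=L+n(j+1)$ labels. Drawing $m$ labels with or without replacement gives distributions at total variation distance at most $m^2/N$. Summing over $j$, and including $F_0$, we find that replacing $\mathbb E$ by $\mathbb E_0$ costs $O(1/N)$. Under $\mathbb E_0$ the factors are independent. The mean of $\Lambda_J(I/d)$ is the output of the $|J|$-th power of the average channel, which is $\sigma+O(\gamma^\ell)$.

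In (C) we have $\Sigma=\map D$. If $J$ contains $a$ bit flips and $b$ phase flips, then
\[
\|\Lambda_J-\map D\|=O\big(|1-2p|^a+|1-2q|^b\big)\,.
\]
Maclaurin's inequality gives $\mathbb E[y^a]=\mathbb E[y^b]\le[(1+y)/2]^{|J|}$ for $0\le y\le1$. Hence every $\Lambda_J$ can be replaced by $\map D$ at an average cost $O(\gamma^\ell)$. Finally, $\mathbb E[\chi]=\mathbb E_0[\chi]+O(1/N)$. \qed

\medskip

{\em Overlaps.} We evaluate inner products by the following rule. Suppose that
\[
\psi=\Tr[D_0M_{J_n}D_{n-1}\cdots D_1M_{J_1}]\,,
\]
and that $\psi'$ has the same form with matrices $D'_k$. The sum of $\overline{\psi'}\psi$ over the Kraus indices in the intervals is the trace of the superoperator that alternates the channels $\Lambda_{J_k}$ with the maps $D_k\cdot D_k'^\dag$. If every $\Lambda_{J_k}$ is replaced by $\Sigma$, this trace becomes
\begin{equation}\label{rule}
\prod_{k=0}^{n-1}\Tr\big[D_k\,\sigma\,D_k'^\dag\big]\,.
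\end{equation}
In particular, for bounded matrices $B$ and $C$, Lemma \ref{lem:mix} gives
\begin{equation}\label{gram}
\<V_C,V_B\>=\Tr[B\sigma C^\dag]+O(1/N)\,.
\end{equation}

{\em The averaged polynomial.} A {\em window polynomial} of fixed width $L$ is a function of $L$ consecutive letters of the form
\[
f=\sum_{g\in S_L}f_g\,M_{g(L)}\cdots M_{g(1)}\,,
\]
where positions are counted inside the window. The coefficients $f_g$ may depend on the labels in the window, and are bounded independently of $N$. For $L=0$ we take $f=I$, which is the only case needed for Theorem \ref{thm:main}. For a function of the letters in a window, $\win{\cdot}$ denotes the sum over their Kraus indices followed by the average $\mathbb E_0$.

Let $N$ be large and let $t$ be an integer between $N/(4s)$ and $N/(2s)$. Divide the positions, in order, into $s$ intervals of length $t$, the window, $s-1$ further intervals of length $t$, and one remaining interval. All $2s$ intervals have length at least $N/(4s)$. Define an operator on the order register by
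\begin{equation}
(T_{f,t}\,\psi)(h):=\sum_{g_1,g,g_2}c_{g_1}f_g\,c_{g_2}\;\psi(h^{g_1,g,g_2})\,.
\end{equation}
The history $h^{g_1,g,g_2}$ is obtained from $h$ by rearranging the first $s$ intervals according to $g_1$, the letters in the window according to $g$, and the last $s$ intervals according to $g_2$. Each interval is moved as a block. Applying this operator to the entries of $V$ and using Eq.~(\ref{central}), we get
\begin{equation}\label{TV}
T_{f,t}V=c(u_1,\dots,u_s)\,c(u_{s+1},\dots,u_{2s})\,f\,,
\end{equation}
where $u_k$ is the product of the Kraus operators in the $k$-th interval.

Write $\sigma=\sum_a\sigma_a|a\>\<a|$. Let $\kappa$ be the sum of $|c(u_1,\dots,u_s)|^2$ as each $u_k$ runs over the Kraus operators $\sqrt{\sigma_a}|a\>\<b|$ of $\Sigma$. The form $c$ is nonzero and invariant under changes of basis, and the $\sigma_a$ are bounded below. Hence $\kappa$ is bounded away from zero. We set
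\begin{equation}
H_f:=\kappa^{-2}\avg_t\;T_{f,t}^\dag T_{f,t}\,,
\end{equation}
where the average is uniform over the allowed values of $t$.

\begin{proposition}\label{prop:average}
In each of the settings (A), (B), and (C), and for every bounded matrix $B$,
\begin{equation}
\big\|H_fV_B-V_{B^f}\big\|=O(N^{-1/2})\,,
\end{equation}
where $B^f:=\win{\Tr[Bf]\,f^\dag}\;\sigma^{-1}$.
\end{proposition}

{\bf Proof.} We first show that $H_fV_B$ is close to $V_{B'}$ for some $B'$, and then identify $B'$.

By Eq.~(\ref{TV}), the function $T_{f,t}V_B$ is multilinear in the $2s$ interval products. The adjoint of a rearrangement is the inverse rearrangement. It turns such a function into another one of the same kind, with the lengths of the intervals permuted. Expanding in matrix entries, we can therefore write $T_{f,t}^\dag T_{f,t}V_B$ as a sum of a bounded number of terms
\begin{equation}\label{chain}
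\psi_t=\Tr\big[D_0M_{J_{2s}}D_{2s-1}\cdots D_1M_{J_1}\big]\,.
\end{equation}
Here $J_1,\dots,J_{2s}$ are successive intervals, with the window between $J_s$ and $J_{s+1}$. The $D_k$ are bounded constant matrices, except that $D_s$ is a bounded function of the letters in the window. In each term only the intervals depend on $t$.

Fix one term, and call $D_1,\dots,D_{2s-1}$ its {\em insertions}. Up to a fixed shift, the $k$-th insertion sits at position $kt$ or at position $N-(2s-k)t$. In both cases its position is an injective function of $t$. Let $\ell(t,t')$ be the least number of positions separating an insertion of $\psi_t$ from one of $\psi_{t'}$, with $\ell=0$ if two of them touch or overlap. For each $t$ and $m$, only $O(m+1)$ values of $t'$ have $\ell(t,t')\le m$. Consequently
\begin{equation}\label{collision}
\avg_{t,t'}\;\gamma^{\ell(t,t')}=O(1/N)\,.
\end{equation}

Define
\[
\mu:=\win{\Tr[D_s\sigma M_{\rm w}^\dag]}\prod_{k\ne0,s}\Tr[D_k\sigma]\,,
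\]
where $M_{\rm w}$ is the ordered product of the Kraus operators in the window, equal to $I$ if $L=0$. When $\ell(t,t')>0$, cut both $\psi_t$ and $\psi_{t'}$ at the insertions of either. Each insertion of one function then faces $I$, or the plain product $M_{\rm w}$, in the other. The intervals between the cuts have length at least $\min\{\ell(t,t'),N/(4s)\}$. The two windows are disjoint, so their labels are independent under $\mathbb E_0$. Lemma \ref{lem:mix} and the rule (\ref{rule}) give
\begin{equation}
\<\psi_{t'},\psi_t\>=|\mu|^2\Tr[D_0\sigma D_0^\dag]+O\Big(\gamma^{\ell(t,t')}+\frac1N\Big).
\end{equation}
This estimate also holds when $\ell(t,t')=0$, since $\mu$ and the norms $\|\psi_t\|$ are bounded. The same calculation gives
\begin{equation}
\<V_{D_0},\psi_t\>=\mu\Tr[D_0\sigma D_0^\dag]+O(1/N)\,.
\end{equation}
Combining these two estimates with Eqs.~(\ref{gram}) and (\ref{collision}), we obtain
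\[
\Big\|\avg_t\psi_t-\mu V_{D_0}\Big\|^2=O(1/N)\,.
\]
Summing over the terms (\ref{chain}), we find a bounded matrix $B'$ with $\|H_fV_B-V_{B'}\|=O(N^{-1/2})$.

To identify $B'$, take the inner product with $V_C$. By Eq.~(\ref{TV}) and Lemma \ref{lem:mix}, each of the two factors $c$ contributes $\kappa$, so that
\begin{align*}
\<V_C,H_fV_B\>&=\kappa^{-2}\avg_t\;\<T_{f,t}V_C,T_{f,t}V_B\>\\
&=\win{\overline{\Tr[Cf]}\,\Tr[Bf]}+O(1/N)\\
&=\Tr[B^f\sigma C^\dag]+O(1/N)\,.
\end{align*}
Comparison with Eq.~(\ref{gram}) gives $(B'-B^f)\sigma=O(N^{-1/2})$. Since $\sigma^{-1}$ is bounded, the claim follows. \qed

\medskip

{\bf Proof of Theorem \ref{thm:main}(i).} Take $f=I$. Equation (\ref{central}) holds for arbitrary matrices, so $T_{I,t}$ sends the function $\pi\mapsto\Tr[Bx_\pi]$ to zero whenever $B$ is traceless. Thus $T_{I,t}$ annihilates $\mathsf T$, and the range of $H_I$ lies in the range of $\Pi$.

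By Proposition \ref{prop:average}, the vector $V_{\sigma^{-1}}$ is within $O(N^{-1/2})$ of $H_IV_{I/d}$. For $B=\sigma^{-1}/\Tr[\sigma^{-1}]$ we therefore have $\|(I-\Pi)V_B\|^2=O(1/N)$. By Eq.~(\ref{gram}),
\[
P_N=\|V_B\|^2-\|(I-\Pi)V_B\|^2=\frac1{\Tr[\sigma^{-1}]}+O\Big(\frac1N\Big).
\]
This completes the proof. \qed

\section{Appendix C: Success probability approaching one}

Here we prove Theorem \ref{thm:one}. We will construct a linear map that decodes exactly but need not be a contraction. The next lemma turns it into a physical decoder without introducing any error.

\begin{lemma}\label{lem:decoder}
Let $V$ be an isometry from $\mathbb C^d$ to the receiver's system and an environment. Let $G$ be a linear map from the receiver's system to $\mathbb C^d\otimes\mathsf J$, where $\mathsf J$ is a finite-dimensional auxiliary space. Suppose that $GV=I\otimes|w\>$ for some vector $|w\>$ of $\mathsf J$ and the environment, and that $\|(G^\dag G-I)V\|\le\delta$ in operator norm. Then there is a heralded noiseless protocol with
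\[
P\ge1-\delta-d^2\delta(1+\delta)\,.
\]
\end{lemma}

{\bf Proof.} Let $\Delta:=(GG^\dag-I)_+$ be the positive part of $GG^\dag-I$, and let $\Delta_{\mathsf J}$ be its partial trace over $\mathbb C^d$. Averaging $\Delta$ over conjugations by the $d^2$ Weyl operators gives $I/d\otimes\Delta_{\mathsf J}$. Keeping one term of the average shows that $\Delta\le d\,I\otimes\Delta_{\mathsf J}$.

Set $F:=(I+d\Delta_{\mathsf J})^{-1}$. Then $GG^\dag\le I\otimes F^{-1}$, so $R:=(I\otimes\sqrt F)\,G$ is a contraction. It satisfies $RV=I\otimes\sqrt F|w\>$. Applying $R$ and discarding $\mathsf J$ is therefore a heralded noiseless protocol, with
\[
P=\<w|F|w\>\ge\<w|w\>-d\,\<w|\Delta_{\mathsf J}|w\>\,.
\]
Let $H=G^\dag G$. From $V^\dag HV=\<w|w\>I$ we get $\<w|w\>\ge1-\delta$. Moreover,
\begin{align*}
\<w|\Delta_{\mathsf J}|w\>&=\Tr[V^\dag G^\dag\Delta\,GV]=\Tr[V^\dag H(H-I)_+V]\\
&\le d\,\|HV\|\,\|(H-I)V\|\le d\,(1+\delta)\,\delta\,.
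\end{align*}
The two estimates give the claim. \qed

\medskip

In what follows, $\nu$ denotes the number of allowed values of $t$.

{\em Dephasing channels.} In setting (C), consider the window polynomials $f_I\propto I$ and
\begin{align*}
f_Y&\propto\chi_{\map E\map F}\,[M_1,M_2]\,,\\
f_Z&\propto\chi_{\map E\map F\map E}\,[[M_1,M_2],M_3]\,,\\
f_X&\propto\chi_{\map E\map F\map F}\,[[M_1,M_2],M_3]\,.
\end{align*}
Each $\chi$ equals one if the channels at positions $1,2,\dots$ of the window are of the listed types, and zero otherwise. For each $U\in\{I,X,Y,Z\}$ we have $f_U=\varphi_UU$, where $\varphi_U$ is a scalar function. It is not identically zero, because $p,q>0$. We normalize it so that $\win{|\varphi_U|^2}=1/4$, which takes a constant independent of $N$. Define
\[
G:=\frac1{\kappa\sqrt\nu}\sum_{U,t}U^\dag\otimes T_{f_U,t}\otimes|U,t\>\,,
\]
where the vectors $|U,t\>$ are orthonormal.

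By Eq.~(\ref{TV}), $GV$ has the form $I\otimes|w\>$. Also $G^\dag G=I\otimes\sum_UH_{f_U}$. Since $\sigma=I/2$,
\[
\sum_UB^{f_U}=\frac12\sum_U\Tr[BU]\,U^\dag=B\,.
\]
Proposition \ref{prop:average}, applied to each entry of $V$, now gives $\|(G^\dag G-I)V\|=O(N^{-1/2})$. Lemma \ref{lem:decoder} proves the claim for setting (C).

{\em Rigid channels.} In this case there are window polynomials proportional to each matrix unit.

\begin{lemma}\label{lem:units}
Let $\mathsf K$ be the span of the Kraus operators of a primitive rigid channel. Then there are an integer $L$, a nonzero multilinear form $\varphi$ on $\mathsf K^L$, and multilinear noncommutative polynomials $f_{ab}$ such that $f_{ab}=\varphi\,|a\>\<b|$ on $\mathsf K^L$, for all $a,b\in\{1,\dots,d\}$.
\end{lemma}

{\bf Proof.} Let $r=\dim\mathsf K$, and let $x=(x_1,\dots,x_r)$ range over $\mathsf K^r$. Consider the scalar functions $\phi$ such that $\phi(x)I$ is given by a noncommutative polynomial in $x$. They form an algebra $\mathsf A$ of polynomial functions. Let $\mathsf F$ be its field of fractions. We claim that $\mathsf F$ contains every rational function on $\mathsf K^r$.

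Put $n=d^2$, and let $e(y_1,\dots,y_n;z)$ be the scalar value of a polynomial as in (F2), alternating in the $y_j$. Products of Kraus operators span $\mathsf M_d$, by primitivity. So there are words $w_1,\dots,w_n$ in $x$, and a list of words $z$, such that $e(w_1,\dots,w_n;z)$ is not identically zero. Let $\mathsf U\subset\mathsf K^r$ be the nonempty Zariski-open set where this function is nonzero and $x$ is a basis of $\mathsf K$.

On $\mathsf U$ the matrices $w_j(x)$ form a basis of $\mathsf M_d$. Because $e$ is alternating, the $j$-th coordinate of any word $w$ in this basis is
\[
\frac{e(w_1,\dots,w_{j-1},w,w_{j+1},\dots,w_n;z)}{e(w_1,\dots,w_n;z)}\in\mathsf F\,.
\]
Suppose that $x,x'\in\mathsf U$ give the same coordinates to all the words $w_jw_k$ and $x_i$. Then the linear map $w_j(x)\mapsto w_j(x')$ is an algebra automorphism of $\mathsf M_d$ that sends each $x_i$ to $x'_i$. By the Skolem--Noether theorem it is conjugation by an invertible matrix $g$. It preserves $\mathsf K$, so rigidity makes $g$ a scalar, and $x=x'$.

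Finitely many elements of $\mathsf F$ therefore define an injective map on $\mathsf U$. Over $\mathbb C$, a generically injective rational map is birational onto the closure of its image \cite[Proposition 7.16]{Harris}. This proves the claim.

The coordinates of each $|a\>\<b|$ in the basis $w_j(x)$ are rational functions, so they belong to $\mathsf F$. Choose a common nonzero denominator $\phi\in\mathsf A$. Then each $\phi(x)|a\>\<b|$ is given by a noncommutative polynomial in $x$. Select a multidegree in which $\phi$ has a nonzero component, and take that component of all these identities. Complete polarization gives the required multilinear identities, and the polarization of a nonzero polynomial is nonzero. \qed

\medskip

Apply the lemma in the eigenbasis of $\sigma$. The Kraus operators span $\mathsf K$, so we can normalize $\win{|\varphi|^2}=1$. Define
\[
G:=\frac1{\kappa\sqrt\nu}\sum_{a,b,t}\sqrt{\sigma_a}\;|b\>\<a|\otimes T_{f_{ab},t}\otimes|a,t\>\,.
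\]
By Eq.~(\ref{TV}), $T_{f_{ab},t}V=|a\>\<b|\otimes|w_t\>$, where $|w_t\>$ does not depend on $a$ or $b$. Summing over $b$ shows that $GV$ has the form $I\otimes|w\>$. Furthermore,
\[
G^\dag G=\sum_a|a\>\<a|\otimes\sigma_a\sum_bH_{f_{ab}}\,.
\]
The entry $\<a|V|b'\>$ is $V_B$ with $B=|b'\>\<a|$. For this matrix,
\[
\sigma_a\sum_bB^{f_{ab}}=\sigma_a\,|b'\>\<a|\,\sigma^{-1}=B\,.
\]
Proposition \ref{prop:average} again gives $\|(G^\dag G-I)V\|=O(N^{-1/2})$, and Lemma \ref{lem:decoder} proves the claim for rigid channels.

{\em Almost every channel.} Finally, let $d\ge3$ and $2\le r\le d^2-2$. The isometries $\sum_iK_i\otimes|i\>$ form a connected real-analytic manifold. They are Zariski dense in $\mathsf M_d^r$, because the unitary group is Zariski dense in the general linear group. Hence every nonempty Zariski-open subset of $\mathsf M_d^r$ contains almost every isometry. We exhibit one such subset for primitivity and one for rigidity.

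For primitivity, we require that the words of length $2(d^2+1)$ span $\mathsf M_d$. This is an open condition. To see that it can be met, let $K_2$ have all entries equal to one. Let $K_1$ be diagonal, with distinct positive entries whose $d^2-d$ ratios are all different. By the Vandermonde determinant, the span of the words $K_1^jK_2K_1^{d^2-j}$, for $0\le j\le d^2$, contains every off-diagonal matrix unit. Since $d\ge3$, products of two such units give all matrix units.

For rigidity, equip $\mathsf M_d$ with the bilinear form $\Tr[AB]$, and require that the Gram matrix of the $K_i$ be invertible. The orthogonal projection $\map P$ on $\mathsf K$ then depends rationally on the $K_i$. Any conjugation that preserves $\mathsf K$ commutes with $\map P$, and so fixes
\[
A_1:=\map P(I)\qquad\text{and}\qquad A_2:=\map P(A_1^2)\,.
\]
Thus rigidity follows from the open condition that only scalars commute with both $A_1$ and $A_2$.

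To see that this condition can be met, let $A$ be diagonal with distinct positive entries, scaled so that $\Tr A^2=\Tr A$. Let $C$ be the component of $A^2$ orthogonal to $I$ and $A$. It is nonzero because $d\ge3$. Let $S$ be real and symmetric, with zero diagonal, no other zero entries, and $\Tr S^2=\Tr C^2$. The Hermitian matrices
\[
A\,,\qquad C+S\,,\qquad I-A\,,\qquad C-S
\]
are nonzero and mutually orthogonal. Since $2\le r\le d^2-2$, we can choose $r$ nonzero orthogonal Hermitian matrices that include the first two and are orthogonal to the last two. For their span, $A_1=A$, and $A_2$ is $(C+S)/2$ plus a multiple of $A$. A matrix commuting with $A_1$ is diagonal, and a diagonal matrix commuting with $A_2$ is a scalar. This completes the proof of Theorem \ref{thm:one}. \qed

\end{document}
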